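\documentclass[12pt,leqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\cN}{\mathcal N}
\newcommand{\bb}{\mathbf b}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\be}{\mathbf e}
\newcommand{\by}{\mathbf y}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Friction-dependent error exponents]{Friction-dependent error exponents between SGD with momentum and underdamped Langevin diffusion}
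\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For large friction, Guillin, Wang, Xu and Yang bounded the $1$-Wasserstein distance between SGD with momentum and the underdamped Langevin diffusion by $C\sqrt{d\eta}$, uniformly in time. We show that at smaller friction $\gamma$, the powers of both the step size $\eta$ and the dimension $d$ depend on $\gamma$. For $L$-smooth objectives with dissipativity constant $a$ and every $\gamma\ge3\sqrt{a/2}$, the worst-case error is $\sqrt d\,\eta\min\{\sqrt d,1/\eta\}^{\sigma+o(1)}$ for an explicit $\sigma=\sigma(\gamma,a,L)$. The order in $\eta$ is below one exactly when $\gamma<\sqrt L-\sqrt a$, and for $L>a$ it tends to zero with $\gamma$. The lower bounds hold for smooth strongly convex objectives, with exact gradients, starting at rest at the minimizer.

\smallskip
\noindent\textbf{Keywords}: SGD with momentum (SGDm), Underdamped Langevin Diffusion, $1$-Wasserstein Distance, Lower Bound, Parametric Resonance.

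\noindent\textbf{MSC2020 subject classification}: 60H35, 60J60, 65C30.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Suppose that we wish to minimize $f(x)=\E_\xi F(x,\xi)$ over $x\in\R^d$, and can only draw independent copies $\xi_k^i$ of $\xi$. Noisy stochastic gradient descent with momentum (SGDm) produces $y_k=(m_k,x_k)$ by
\begin{equation}\label{sgdm}
\begin{aligned}
m_{k+1}&=(1-\gamma\eta_{k+1})m_k-\frac{\eta_{k+1}}N\sum_{i=1}^N\nabla F(x_k,\xi^i_{k+1})+\beta(\bB_{t_{k+1}}-\bB_{t_k}),\\
x_{k+1}&=x_k+\eta_{k+1}m_k .
\end{aligned}
\end{equation}
Here $\gamma>0$ is the friction, $\beta>0$ is the noise level, $t_k=\eta_1+\dots+\eta_k$, and $\bB$ is a Brownian motion independent of the samples. The continuous model of \eqref{sgdm} is the underdamped Langevin diffusion $Y_t=(M_t,X_t)$,
\begin{equation}\label{sde}
dM_t=-\gamma M_t\,dt-\nabla f(X_t)\,dt+\beta\,d\bB_t,\qquad dX_t=M_t\,dt,\qquad Y_0=y_0 .
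\end{equation}
Let $\W_n$ be the $1$-Wasserstein distance between the laws of $y_n$ and $Y_{t_n}$. For $L$-smooth $f$ with dissipativity constant $a$, Guillin, Wang, Xu and Yang \cite[Theorem 1]{GWXY} proved that
\begin{equation}\label{gwxy}
\W_n\le C\sqrt{d+|y_0|^2}\,\sqrt{\eta_n}\quad\text{for all }n,
\end{equation}
with $C$ independent of $d$, provided that $\gamma>\sqrt2(2L+a)/\sqrt a$.

The friction condition enters their proof through a contraction estimate. One might expect it to be removable, since the diffusion converges to equilibrium at a dimension-free rate for every $\gamma>0$. We show that it is not removable, and find what replaces \eqref{gwxy} as the friction decreases.

\subsection{Literature Review}
Comparisons of \eqref{sgdm} with \eqref{sde} for non-convex $f$ appear in \cite{GGZ,CR}. They use the contraction theorem of \cite{EGZ}, which allows any friction but whose constants can be exponential in $d$. For large friction, Schuh \cite{Sch} obtained a dimension-free contraction. It underlies \eqref{gwxy} and the recent uniform-in-time estimates of Ye and Zhang \cite{YZ} for a splitting scheme. First-order bounds for invariant measures are given in \cite{SW,PW}. In general, exponential decay of the derivatives of the semigroup is known to be sufficient for a first-order error uniformly in time \cite{CDO}.

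For strongly convex potentials, Monmarch\'e \cite[Proposition 4]{Mon} identified $\gamma>\sqrt L-\sqrt a$ as the condition under which synchronous coupling contracts a quadratic norm. Its failure does not by itself imply any error between laws. Indeed, Lu \cite{Lu} proved dimension-free entropy decay at every friction with an optimal transport argument, developed further in \cite{LL,BN}. Existing lower bounds for kinetic schemes concern stationary bias \cite{CCLZ} or mixing time \cite{BR}. In optimization, rotating planar examples are used in \cite{GTD} to make the heavy-ball method cycle. We know of no earlier result in which the order of the error between \eqref{sgdm} and \eqref{sde} varies with the friction.

\subsection{Contributions and Methods}
(1) For $\gamma<\sqrt L-\sqrt a$ we construct smooth, strongly convex objectives for which, from $y_0=0$ and with constant step size,
\[
\sup_n\W_n\ge c\sqrt d\,\eta\,\min\{\sqrt d,1/\eta\}^{\sigma}\qquad\text{for any given }\sigma<\frac{\lambda}{\lambda+\rho}.
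\]
The growth rate $\lambda$ and the relaxation rate $\rho$ are explicit, see \eqref{rates}. In particular, \eqref{gwxy} is false at small friction whenever $L>a$.

(2) We prove an upper bound of the same form for every friction, for non-convex objectives and gradient noise with only two moments. The exponents agree when $\gamma\ge3\sqrt{a/2}$. For $\gamma>\sqrt L-\sqrt a$ the bound is $C\sqrt d\,\eta_n$, which improves both the rate and the friction range of \eqref{gwxy}.

(3) The exponent has a simple explanation. Even from the minimizer, the process goes through a transient of size $\sqrt d\,e^{-\rho t}$, on which the scheme makes an error of size $\sqrt d\,\eta$. While the transient lasts, it can rotate the Hessian and so amplify perturbations by $e^{\lambda t}$. This is the classical resonance in a rotating anisotropic well. The growth stops when the amplified error, or the amplified thermal noise, is as large as the transient. This happens when $e^{(\lambda+\rho)t}=\min\{\sqrt d,1/\eta\}$. The main work is to build one convex potential that creates the transient, attains both rates, and feeds the discretization error into the unstable direction.

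\subsection{Structure of The Paper}
Section \ref{s2} states the results. Section \ref{s3} contains the construction and the auxiliary lemmas, and Section \ref{s4} proves the main results. Appendix \ref{sA} collects supporting estimates, and Appendix \ref{sB} proves the lemmas of Section \ref{s3}.

\section{Preliminary and Main Results}\label{s2}

\subsection{Notations and Assumptions}
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_q$ for the norm of $L^q(\mathbb P)$, $W_1,W_2$ for Wasserstein distances and $\KL$ for relative entropy. We identify $\mathbb C$ with $\R^2$, so that $\ip{u,v}=\re(u\bar v)$. The semigroup of \eqref{sde} is $P_t$, and its invariant law is $\pi\propto\exp\{-\gamma(|m|^2+2f(x))/\beta^2\}$. Put
\[
D(y)=\sqrt{d+|y|^2},\qquad D_0=D(y_0).
\]
The factor $\sqrt{\mathcal V(y_0)+d}$ of \cite{GWXY} is comparable to $D_0$. Positive constants $c,C$ may depend on $\gamma$, $\beta$, the constants in Assumptions \ref{a1} and \ref{a2}, and auxiliary parameters that we fix. They never depend on $d$, $N$, $n$, $y_0$ or the step sizes.

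\begin{assumption}\label{a1}
We have $f\ge0$, $f(0)\le A$ and $|\nabla f(0)|\le B$. For some $0<a\le L$ and $b\ge0$, and all $x,x'$,
\[
|\nabla f(x)-\nabla f(x')|\le L|x-x'|,\qquad\ip{x-x',\nabla f(x)-\nabla f(x')}\ge a|x-x'|^2-b .
\]
\end{assumption}

\begin{assumption}\label{a2}
For all $x$, $\E\nabla F(x,\xi)=\nabla f(x)$ and $\E|\nabla F(x,\xi)-\nabla f(x)|^2\le A_0^2$.
\end{assumption}

\begin{assumption}\label{a3}
The step sizes are positive, and $0\le\eta_{k-1}-\eta_k\le\omega\eta_k^2$ for $k\ge2$.
\end{assumption}

The first two assumptions are those of \cite{GWXY}, with two moments of the noise. As there, $\eta_1$ and $\omega$ will have to be small. Define
\begin{equation}\label{rates}
\lambda=\begin{cases}\dfrac{L-a}{2\sqrt{2(L+a)-\gamma^2}}-\dfrac\gamma2,&\gamma<\sqrt L-\sqrt a,\\[2mm]0,&\text{otherwise},\end{cases}
\qquad
\rho=\frac\gamma2-\sqrt{\Big(\frac{\gamma^2}4-a\Big)_+},
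\end{equation}
and
\[
\rho_0=\min\{\rho,\gamma/3\},\qquad\sigma_*=\frac\lambda{\lambda+\rho},\qquad\sigma^*=\frac\lambda{\lambda+\rho_0}.
\]
These quantities are continuous in $(\gamma,a,L)$. We have $\lambda>0$ exactly when $\gamma<\sqrt L-\sqrt a$, and $\rho_0=\rho$ exactly when $\gamma\ge3\sqrt{a/2}$.

\subsection{Main Results}

\begin{theorem}\label{t1}
Let $0<a<L$, $0<\gamma<\sqrt L-\sqrt a$, $\beta>0$ and $0<\sigma<\sigma_*$. There are $c,R_0>0$ and functions $f^{(d)}\in C^\infty(\R^d)$, $d\ge R_0^2$, with
\[
f^{(d)}(0)=\min f^{(d)}=0,\qquad aI\preceq\nabla^2f^{(d)}\preceq LI,\qquad\sup_{d,x}\|\nabla^3f^{(d)}(x)\|<\infty,
\]
such that the following holds. If $F(\cdot,\xi)=f^{(d)}$, $y_0=0$ and $\eta_k\equiv\eta\le1/R_0$, then for some $n$,
\[
\W_n\ge|\E y_n-\E Y_{t_n}|\ge c\sqrt d\,\eta\,\min\{\sqrt d,1/\eta\}^\sigma .
\]
\end{theorem}

These objectives do not depend on $\eta$, and they also satisfy the extra smoothness assumptions of \cite[Theorem 2]{GWXY}. The next theorem bounds the error over the whole non-convex class.

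\begin{theorem}\label{t2}
Let Assumptions \ref{a1}--\ref{a3} hold, let $\gamma,\beta>0$, and let $\sigma^*<\sigma<1$. There are $c,C>0$ such that, if $\eta_1\le c$ and $\omega\le c$, then
\[
\W_n\le CD_0\,\eta_n\min\{D_0,1/\eta_n\}^\sigma\qquad\text{for all }n\ge1,\ N\ge1 .
\]
If $\gamma>\sqrt L-\sqrt a$, this also holds with $\sigma=0$.
\end{theorem}

Fix $\gamma,\beta$ and the constants in Assumptions \ref{a1} and \ref{a2}. Consider bounds that hold for all admissible $d,F,N$ and all sufficiently small constant step sizes. The \emph{order} $\mathfrak p$ is the supremum of the $p\le1$ for which $\sup_n\W_n\le CD_0\eta^p$ holds with some $C$. The \emph{dimension exponent} $\mathfrak q$ is the infimum of the $q\ge1/2$ for which $\sup_n\W_n\le Cd^{\,q}\eta$ holds with some $C$ when $y_0=0$.

\begin{corollary}\label{c1}
For every $\gamma>0$,
\[
1-\sigma^*\le\mathfrak p\le1-\sigma_*,\qquad\tfrac12(1+\sigma_*)\le\mathfrak q\le\tfrac12(1+\sigma^*).
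\]
Hence $\mathfrak p=1$ if and only if $\gamma\ge\sqrt L-\sqrt a$. If $\gamma\ge3\sqrt{a/2}$, then
\[
\mathfrak p=\frac\rho{\lambda+\rho},\qquad\mathfrak q=1-\frac{\mathfrak p}2 .
\]
\end{corollary}

\begin{corollary}\label{c2}
For small constant step sizes, \eqref{gwxy} holds if $\lambda<\rho_0$ and fails if $\lambda>\rho$. For any fixed $L>a$, we have $\mathfrak p\asymp\gamma$ and $1-\mathfrak q\asymp\gamma$ as $\gamma\to0$.
\end{corollary}

\begin{remark}
(i) For $a=1$ and $L=100$, the condition of \cite{GWXY} requires $\gamma>284$. The true order, to three decimals, is
\[
\begin{array}{c|ccccc}
\gamma&3&5&8&8.4&\ge9\\\hline
\mathfrak p&0.156&0.146&0.373&0.507&1
\end{array}
\]

(ii) For $\gamma<\min\{3\sqrt{a/2},\sqrt L-\sqrt a\}$ we determine $\mathfrak p$ only within the factor $\rho/\rho_0\le3/2$. We also leave open the endpoint values of $\sigma$ when $\gamma\le\sqrt L-\sqrt a$.

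(iii) The error in Theorem \ref{t1} occurs at a time of order $\log\min\{\sqrt d,1/\eta\}$. The theorem makes no claim about the stationary bias or the total variation distance.
\end{remark}

\section{Auxiliary Lemmas}\label{s3}

The lemmas of this section are proved in Appendix \ref{sB}. Put $\bb(m,x)=(-\gamma m-\nabla f(x),m)$ and $G_{k+1}=\nabla f(x_k)-N^{-1}\sum_i\nabla F(x_k,\xi_{k+1}^i)$. Then
\begin{equation}\label{rec}
y_{k+1}=y_k+\eta_{k+1}\bb(y_k)+\big(\beta(\bB_{t_{k+1}}-\bB_{t_k})+\eta_{k+1}G_{k+1},\,0\big).
\end{equation}
We use only two properties of $G_k$. It is a function of the first $k$ batches and of $\bB$ up to time $t_k$. Given $\bB$ and the first $k-1$ batches, it is centred and has second moment at most $A_0^2$.

If we mollify $f$ in \eqref{sde} and \eqref{rec} and keep the variables $G_k$ fixed, then $a,b,L$ are unchanged, and $y_n$ and $Y_{t_n}$ converge in $L^1$ as the mollification is removed. We therefore assume that $f$ is smooth, with bounded derivatives of every order at least two.

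\subsection{Moments Estimates}
Let $E_k=y_k-Y_{t_k}$. Since $\bb$ is affine in $m$, It\^o's formula for $\bb(Y_t)$ has no second-order term. When $G\equiv0$, it gives
\begin{equation}\label{err}
E_{k+1}=E_k+\eta_{k+1}[\bb(y_k)-\bb(Y_{t_k})]-Q_k-(\Gamma_{k+1}-\Gamma_k),
\end{equation}
where
\[
Q_k=\int_{t_k}^{t_{k+1}}(t_{k+1}-t)(\nabla\bb\,\bb)(Y_t)\,dt,\qquad
\Gamma_k=\beta\binom{-\gamma I}{I}\sum_{j<k}\int_{t_j}^{t_{j+1}}(t_{j+1}-t)\,d\bB_t .
\]

\begin{lemma}\label{lmom}
Under Assumptions \ref{a1}--\ref{a3} with $\eta_1\le c$, we have $\E D(y_k)^2\le CD_0^2$, $P_tD^2\le CD^2$ and $\pi(D^2)\le Cd$ for all $k,t$.
\end{lemma}

\begin{lemma}\label{lstrong}
Let $G\equiv0$, $y_0=0$, $\nabla f(0)=0$ and $\eta_k\equiv\eta\le1$. For $q\ge2$,
\[
\big\|\max_{j\le k}|E_j|\big\|_q\le Ce^{Ct_k}\eta\sqrt d,
\]
where $C$ depends only on $q,\gamma,\beta$ and an upper bound for $\Lip(\nabla f)$.
\end{lemma}

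\subsection{Auxiliary Lemmas for the Lower Bound}\label{s32}
Let $\gamma<\sqrt L-\sqrt a$, and put
\[
\kappa=\tfrac12(L+a),\qquad\delta=\tfrac12(L-a),\qquad\varpi=\sqrt{\kappa-\gamma^2/4},\qquad\mu=-\tfrac\gamma2+i\varpi .
\]
Thus $\mu^2+\gamma\mu+\kappa=0$. Let $\nu$ be a root of $\nu^2+\gamma\nu+a=0$ with $\re\nu=-\rho$. The number $\lambda_0=\lambda+\gamma/2=\delta/(2\varpi)$ is less than $\varpi$, because $\gamma^2<2\kappa$. Set
\begin{equation}\label{xi}
\Omega=\sqrt{\varpi^2-\lambda_0^2},\qquad\alpha=-\gamma-\lambda+i\Omega,\qquad\Xi=\alpha^2+\gamma\alpha+\kappa=2\lambda_0(\lambda_0-i\Omega).
\end{equation}
Then $|\Xi|=2\lambda_0\varpi=\delta$.

Write $x=(z,w)$, with $z=(s,p,u)\in\mathbb C^3$, $w\in\R^{d'}$ and $d'=d-6\ge1$. Fix a smooth nondecreasing function $\chi$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $\tau=1/(2\varpi)$, let $\eps,\eps'\in(0,1/2)$, and put $S=\eps\sqrt{d'}$. Our objective is $f=f_0+f_1+f_2+f_3$, where
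\[
f_0=\frac a2|s|^2+\frac\kappa2\big(|p|^2+|u|^2+|w|^2\big)
\]
and the other three terms are as follows.

\smallskip
\emph{The term $f_1$ creates the transient.} Let $\bar w_t$ be the $w$-position of \eqref{sde} for the potential $f_0$, started at $0$. Its law is $N(0,r(t)^2I)$, where
\[
r(t)^2=\frac{\beta^2}{\varpi^2}\int_0^te^{-\gamma v}\sin^2(\varpi v)\,dv .
\]
The function $r$ is bounded and strictly increasing, and $r'>0$ on $(0,6\tau)$. So the time can be read from $|w|$, and we use this to steer $z$ along $S\zeta(t)$, where
\[
\zeta(t)=\chi(t/\tau)\,(e^{\nu t},e^{\mu t},0).
\]
Define smooth functions $\Psi$ and $\Psi_0$ by
\[
\Psi(r(t))=\ddot\zeta+\gamma\dot\zeta+\operatorname{diag}(a,\kappa,\kappa)\zeta,\qquad\Psi_0'(r(t))=\ip{\zeta(t),\Psi'(r(t))}\qquad(\tau\le t\le2\tau),
\]
with $\Psi$ and $\Psi_0'$ zero outside $[r(\tau),r(2\tau)]$, and $\Psi_0(0)=0$. Let
\[
f_1=-S\Big(1-\chi\big(|z|/\sqrt{d'}\big)\Big)\big\langle z,\Psi\big(|w|/\sqrt{d'}\big)\big\rangle+S^2\Psi_0\big(|w|/\sqrt{d'}\big).
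\]

\emph{The term $f_2$ creates the resonance.} As $s$ decays, it rotates the Hessian in the $u$-plane:
\[
f_2=-\frac12\re\Big(\Xi\,(S/|s|)^{2i\Omega/\rho}\,\bar u^2\Big)\,\chi\big(\eps\log(|s|/|u|)\big)\,\chi(|s|),
\]
with $f_2=0$ when $s=0$ or $u=0$.

\smallskip
\emph{The term $f_3$ pushes $u$ when $p$ leaves its spiral.} The $p$-component of $\zeta$ takes the value $e^{4\mu\tau}$ only at $t=4\tau$. Indeed, its argument is different for $t\le2\tau$, and its modulus decreases strictly to $0$ afterwards. Choose a closed disc $U\subset\mathbb C$ centred at $4\tau$, of radius less than $\tau/2$. Take it so small that $v\mapsto e^{\mu v}$ is injective on $U$, and that this component lies in $e^{\mu U}$ only for $t\in U$.

By linear independence, there is a real smooth function $\psi$, supported in the interior of $U$, with
\begin{equation}\label{psi}
\int_\R\psi(t)\,t\,dt=1,\qquad\int_\R\psi(t)\,dt=\int_\R\psi(t)e^{2i\varpi t}\,dt=0 .
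\end{equation}
Let $\Pi(e^{\mu v})=\psi(v)e^{(\lambda+i\Omega)v}\im v$ for $v\in U$, and $\Pi=0$ elsewhere. Put
\[
f_3=-\eps'S\,\ip{u,\Pi(p/S)}\,\big(1-\chi(|u|/S)\big).
\]

Let $\by=(\dot\zeta,\zeta)$, extended by zero in the $w$-block. The reference process $\bar Y_t$ has $z$-block $S\by(t)$ and $w$-block $(\dot{\bar w}_t,\bar w_t)$. Denote its drift by $\bar\bb_t$, and set
\[
\cN_t=\big||\bar w_t|-\sqrt{d'}\,r(t)\big| .
\]
Gaussian concentration gives $\sup_t\|\cN_t\|_q\le C_q$. For $t\ge3\tau$, let $\bA(t)$ be the matrix of the following system, written in momentum and position variables:
\begin{equation}\label{lin}
\begin{aligned}
\ddot s+\gamma\dot s+as&=0,&\ddot p+\gamma\dot p+\kappa p&=\eps'K_t^\top u,\\
\ddot w+\gamma\dot w+\kappa w&=0,&\ddot u+\gamma\dot u+\kappa u&=\Xi e^{2i\Omega t}\bar u+\eps'K_tp .
\end{aligned}
\end{equation}
Here $K_tp=\psi(t)e^{(\lambda+i\Omega)t}\im\big(p/(\mu e^{\mu t})\big)$. Let $\Phi(t,t')$ be the propagator of $\bA$.

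\begin{lemma}\label{lpot}
\textup{(i)} The function $f$ is smooth, equals $f_0$ near $0$, and satisfies $\|\nabla^3f\|\le C$. The spectrum of $\nabla^2f$ lies within $C_0(\eps+\eps')$ of $[a,L]$, where $C_0$ does not depend on $\eps,\eps'$.

\textup{(ii)} For all $t\ge0$, $|\bb(\bar Y_t)-\bar\bb_t|\le C\cN_t$.

\textup{(iii)} If $t\ge3\tau$ and $Se^{-\rho t}\ge4$, then for all $y$,
\[
\|\nabla\bb(y)-\bA(t)\|\le C\big(\cN_t+e^{\rho t}|y-\bar Y_t|\big)/\sqrt d .
\]
\end{lemma}

We measure the unstable component by the linear functional
\[
\ell_ty=e^{\gamma t}\big(\ip{m^u,e^{\alpha t}}-\ip{u,\alpha e^{\alpha t}}\big),
\]
where $m^u$ is the momentum of $u$. It satisfies $\|\ell_t\|\le Ce^{-\lambda t}$.

\begin{lemma}\label{llin}
\textup{(i)} For $t\ge t'\ge3\tau$, $\|\Phi(t,t')\|\le Ce^{\lambda(t-t')}$.

\textup{(ii)} Let $3\tau\le t'\le7\tau/2$, and let $\dot\be=\bA\be-\frac12\ddot\by$ on $[t',\infty)$. For $t\ge5\tau$,
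\[
\big|\ell_t\be(t)-\ell_{t'}\be(t')+\eps'\varpi/2\big|\le C_1\eps'^2\big(1+|\be(t')|\big),
\]
where $C_1$ does not depend on $\eps'$.
\end{lemma}

\subsection{Auxiliary Lemmas for the Upper Bound}
Here Assumptions \ref{a1}--\ref{a3} hold, with $\eta_1,\omega\le c$. The first lemma combines synchronous coupling, as in \cite{Mon,Sch}, with a Harris-type argument \cite{HM}.

\begin{lemma}\label{lgrow}
Let $\Lip(h)\le1$. For every $\lambda'>\lambda$, $\Lip(P_th)\le Ce^{\lambda't}$. If $\gamma>\sqrt L-\sqrt a$, then $\Lip(P_th)\le Ce^{-\theta t}$ for a dimension-free $\theta>0$.
\end{lemma}

The second lemma adapts the transport calculation of \cite{Lu,LL} to Assumption \ref{a1}. Its rate $\rho_0$ is the one known for the heavy-ball equation \cite{ADR}.

\begin{lemma}\label{lrelax}
For every $\rho'\in(0,\rho_0)$ there is a dimension-free $\vartheta\in(0,1]$ such that
\[
W_1(\delta_yP_t,\pi)\le C\max\{\mathsf x,\mathsf x^\vartheta\},\qquad\mathsf x=D(y)e^{-\rho't}.
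\]
\end{lemma}

For $\varsigma\in[0,1]$, put $[g]_\varsigma=\sup_y|\nabla g(y)|/D(y)^\varsigma$.

\begin{lemma}\label{lblock}
If $j<k$, $t_k-t_j\le2$ and $g\in C_b^\infty(\R^{2d})$, then
\[
|\E g(y_k)-\E P_{t_k-t_j}g(y_j)|\le C\eta_{j+1}D_0^{1+\varsigma}[g]_\varsigma .
\]
\end{lemma}

\section{Proofs of the Main Results}\label{s4}

\subsection{Proof of Theorem \ref{t1}}
By continuity, we may move both endpoints of $[a,L]$ slightly inward while keeping $\gamma<\sqrt L-\sqrt a$ and $\sigma<\sigma_*$. We carry out the construction of Section \ref{s32} for this smaller interval, and $\lambda,\rho$ now refer to it. Fix $\eps$ so small that, by Lemma \ref{lpot}(i), $f^{(d)}=f$ has the required properties for all $\eps'\le\eps$. The number $\eps'$ is fixed in Step 4.

Choose $\iota\in(0,1/4)$ with $(1-4\iota)\sigma_*\ge\sigma$, and put
\[
R=\min\{\sqrt d,1/\eta\},\qquad T=\frac{(1-4\iota)\log R}{\lambda+\rho},\qquad n=\lfloor T/\eta\rfloor,\qquad k_0=\lceil3\tau/\eta\rceil .
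\]
We take $R$ large, and $o(1)$ refers to $R\to\infty$. Then $t_{k_0}\le7\tau/2$, $t_n\ge5\tau$ and $Se^{-\rho T}\ge4$.

Let $\bB^z$ be the six-dimensional $z$-part of $\bB$. Let $\mathcal G$ be the event that
\[
\sup_{t\le T}\Big(|\bB_t^z|+\frac{|\bar Y_t|}{\sqrt d}\Big)+\int_0^T\cN_t\,dt+\eta\sum_{k\le n}\cN_{t_k}+\frac{\max_{k\le k_0}|E_k|+\max_{k\le n}|\Gamma_k|}{\eta\sqrt d}\le R^\iota .
\]
Integration by parts in the stable linear equation for $\bar w$ gives $\sup_{t\le T}|\bar Y_t|\le C\sqrt d+C\sup_{t\le T}|\bB_t|$. By Doob's inequality and Lemma \ref{lstrong}, the left side above has $L^q$ norm at most $C_qT$ for every $q$. Hence
\begin{equation}\label{bad}
\mathbb P(\mathcal G^c)\le C_qR^{-q}\qquad\text{for every }q .
\end{equation}

\emph{Step 1: on $\mathcal G$, the diffusion follows the reference process.} The difference $\Delta_t=Y_t-\bar Y_t$ has drift $\bb(Y_t)-\bar\bb_t$ and is driven only by $\bB^z$. Lemma \ref{lpot}(ii) and Gr\"onwall's inequality give $|\Delta_t|\le CR^\iota$ for $t\le3\tau$.

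On $[3\tau,T]$, use variation of constants with $\Phi$, and integrate the Brownian term by parts. By Lemmas \ref{lpot} and \ref{llin}(i), the function $\phi(t)=e^{-\lambda t}|\Delta_t|$ satisfies
\[
\phi(t)\le C_2R^\iota+\frac C{\sqrt d}\int_{3\tau}^t\big(\cN_v+e^{(\lambda+\rho)v}\phi(v)\big)\phi(v)\,dv .
\]
As long as $\phi\le2C_2R^\iota$, the last term is at most $CR^{-2\iota}$, because $e^{(\lambda+\rho)T}=R^{1-4\iota}$ and $\sqrt d\ge R$. By continuity, for all $t\le T$,
\begin{equation}\label{dev}
|\Delta_t|\le CR^\iota e^{\lambda t},\qquad e^{\rho t}|\Delta_t|\le CR^{-3\iota}\sqrt d,\qquad|Y_t|\le CR^\iota\sqrt d .
\end{equation}

\emph{Step 2: on $\mathcal G$, the error follows the linear system.} Put
\[
\mathcal R_j=E_j+\eta[\bb(y_j)-\bb(Y_{t_j})]-\Phi(t_{j+1},t_j)E_j .
\]
By \eqref{err}, for $k_0\le k\le n$,
\begin{equation}\label{duh}
E_k=\Phi(t_k,t_{k_0})E_{k_0}-\sum_{j=k_0}^{k-1}\Phi(t_k,t_{j+1})\big(Q_j+\Gamma_{j+1}-\Gamma_j-\mathcal R_j\big).
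\end{equation}
Since $\bA$ and $\dot\bA$ are bounded, $\Phi(t_{j+1},t_j)=I+\eta\bA(t_j)+O(\eta^2)$. Lemma \ref{lpot}(iii) therefore gives
\[
|\mathcal R_j|\le C\eta\Big(\eta+\frac{\cN_{t_j}+e^{\rho t_j}(|\Delta_{t_j}|+|E_j|)}{\sqrt d}\Big)|E_j| .
\]
By \eqref{dev}, $|Q_j|\le C\eta^2R^\iota\sqrt d$. Summation by parts bounds the $\Gamma$-sum in \eqref{duh} by $Ce^{\lambda t_k}\max_j|\Gamma_j|$. So the terms of \eqref{duh} without $\mathcal R_j$ have total size at most $C_3R^\iota\eta\sqrt d\,e^{\lambda t_k}$.

Suppose that $|E_j|\le2C_3R^\iota\eta\sqrt d\,e^{\lambda t_j}$ for $k_0\le j<k$. Using $\eta\le1/R$ and the first bound in \eqref{dev}, we get
\begin{equation}\label{rem}
\sum_{j=k_0}^{k-1}e^{-\lambda t_j}|\mathcal R_j|\le CR^\iota\eta\sqrt d\,\big(\eta T+R^{\iota-1}+R^{-3\iota}\big)\le CR^{-2\iota}\eta\sqrt d .
\end{equation}
For large $R$, the assumed bound then holds for $j=k$ as well. By induction, \eqref{rem} holds for $k=n$.

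\emph{Step 3: the mean of the unstable component.} Let $\Lambda(t)=\ell_{t_n}\Phi(t_n,t)$. It depends only on the $z$-block, and $\|\Lambda(t)\|+\|\dot\Lambda(t)\|\le Ce^{-\lambda t}$. Since $K_t(\mu e^{\mu t})=0$, the $z$-block of $\bA(t)\bar\bb_t$ is $S\ddot\by(t)$. On $\mathcal G$, Lemma \ref{lpot} and \eqref{dev} give
\[
|(\nabla\bb\,\bb)(Y_t)-\bA(t)\bar\bb_t|\le CR^\iota\cN_t+CR^{-2\iota}\sqrt d .
\]
The function $\by$ has bounded derivatives, and $t_{j+1}-t$ has average $\eta/2$ on $[t_j,t_{j+1}]$. Hence, on $\mathcal G$,
\[
\sum_{j=k_0}^{n-1}\Lambda(t_{j+1})Q_j=\frac{\eta S}2\int_{t_{k_0}}^{t_n}\Lambda\ddot\by\,dt+O\big(\eta^2\sqrt d+\eta R^{2\iota}+\eta R^{-2\iota}\sqrt d\big).
\]
Define $\mathcal R$ on the whole probability space by
\[
\ell_{t_n}E_n=\Lambda(t_{k_0})E_{k_0}-\frac{\eta S}2\int_{t_{k_0}}^{t_n}\Lambda\ddot\by\,dt-\sum_{j=k_0}^{n-1}\Lambda(t_{j+1})(\Gamma_{j+1}-\Gamma_j)+\mathcal R .
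\]
By \eqref{duh}, \eqref{rem} and the last estimate, $|\mathcal R|\le CR^{-2\iota}\eta\sqrt d$ on $\mathcal G$. By Lemma \ref{lstrong}, $\|\mathcal R\|_2\le CR^C\eta\sqrt d$. The Cauchy--Schwarz inequality and \eqref{bad} now give $\E|\mathcal R|=o(1)\,\eta\sqrt d$. The $\Gamma$-sum is centred, so
\begin{equation}\label{mean}
\ell_{t_n}\E E_n=\eta S\big(\ell_{t_n}\be(t_n)+o(1)\big),
\end{equation}
where $\dot\be=\bA\be-\frac12\ddot\by$ and $\be(t_{k_0})=\E E_{k_0}/(\eta S)$.

\emph{Step 4: the leading term does not vanish.} Lemma \ref{lstrong} gives $|\be(t_{k_0})|\le C_4$, with $C_4$ independent of $\eps'$. Fix $\eps'\le\eps$ such that $C_1(1+C_4)\eps'\le\varpi/4$.

We claim that $\ell_{t_{k_0}}\be(t_{k_0})=o(1)$. Let $E_k'$ be the error for the potential $f-f_3$, with the same Brownian motion. That potential is even in $u$, so $\E\,\ell_{t_{k_0}}E'_{k_0}=0$. On $\mathcal G$, both $Y_t$ and $y_k$ stay within $CR^{\iota-1}\sqrt d$ of the reference process up to time $t_{k_0}$. By the choice of $U$, they avoid the support of $f_3$ during this time. Thus $E_{k_0}=E'_{k_0}$ on $\mathcal G$, and the claim follows from Lemma \ref{lstrong} and \eqref{bad}.

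Lemma \ref{llin}(ii) and \eqref{mean} now give $|\ell_{t_n}\E E_n|\ge\eta S\eps'\varpi/8$ for large $R$. Since $\|\ell_{t_n}\|\le Ce^{-\lambda T}$,
\[
|\E E_n|\ge c\eta\sqrt d\,e^{\lambda T}\ge c\eta\sqrt d\,R^\sigma .
\]
Testing against linear functions gives $\W_n\ge|\E E_n|$. \qed

\subsection{Proof of Theorem \ref{t2}}
By Kantorovich--Rubinstein duality and approximation, it suffices to consider $h\in C_b^\infty$ with $\Lip(h)\le1$. We apply the Lindeberg principle, as in \cite{GWXY}, but to blocks of steps.

Choose $n=n_0>n_1>\dots>n_J=0$ such that each $t_{n_i}-t_{n_{i+1}}$ is at most $2$, and at least $1$ unless $i=J-1$. Put $T_i=t_n-t_{n_i}$. Since $\eta_{k-1}/\eta_k\le e^{\omega\eta_k}$, the steps in the $i$-th block are at most $\eta_ne^{\omega(T_i+2)}$. Telescoping and Lemma \ref{lblock} give, for $j\le J$,
\begin{equation}\label{tele}
|\E h(y_n)-\E P_{T_j}h(y_{n_j})|\le C\eta_nD_0^{1+\varsigma}\sum_{i<j}e^{\omega T_i}[P_{T_i}h]_\varsigma .
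\end{equation}
For $j=J$, the left side is $|\E h(y_n)-\E h(Y_{t_n})|$. If $\gamma>\sqrt L-\sqrt a$, take $\varsigma=0$ and $\omega\le\theta/2$. Lemma \ref{lgrow} then proves the last assertion of the theorem.

In general, choose $\lambda'>\lambda$ and $\rho'\in(0,\rho_0)$ with $\lambda'/(\lambda'+\rho')<\sigma$.

\emph{Case 1: $\eta_nD_0\le1$.} Let $\mathsf x=D(y)e^{-\rho't}$. We may assume that $\vartheta\le\sigma$ in Lemma \ref{lrelax}. For $t\ge1$, apply Lemma \ref{lbis}(i) to $P_{t-1}h-\pi(h)$. Together with Lemmas \ref{lmom}, \ref{lgrow} and \ref{lrelax}, this gives
\[
|\nabla P_th(y)|\le C\min\big\{e^{\lambda't},\ \max\{\mathsf x,\mathsf x^\vartheta\}\big\}.
\]
For $t\le1$, this bound follows from Lemma \ref{lgrow} alone. If $\mathsf x\ge1$, the minimum is at most
\[
e^{(1-\sigma)\lambda't}\mathsf x^\sigma=D(y)^\sigma e^{-(\sigma\rho'-(1-\sigma)\lambda')t}.
\]
If $\mathsf x<1$, it is at most $D(y)^\sigma e^{-\vartheta\rho't}$. Hence $[P_th]_\sigma\le Ce^{-\theta't}$ for some $\theta'>0$. For $\omega\le\theta'/2$, \eqref{tele} gives $\W_n\le C\eta_nD_0^{1+\sigma}$.

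\emph{Case 2: $\eta_nD_0>1$.} Take $\omega$ so small that $(\lambda'+\omega)/(\lambda'+\omega+\rho')\le\sigma$. Define $T$ by $e^{(\lambda'+\omega+\rho')T}=1/\eta_n$, so that
\[
\eta_ne^{(\lambda'+\omega)T}=e^{-\rho'T}\le\eta_n^{1-\sigma}.
\]
Let $j$ be the first index with $T_j\ge T$, or $j=J$ if there is none. By Lemma \ref{lgrow}, the right side of \eqref{tele} with $\varsigma=0$ is at most $CD_0\eta_n^{1-\sigma}$. If $j=J$, we are done. Otherwise, comparing both terms with $\pi(h)$ by Lemmas \ref{lrelax} and \ref{lmom} gives
\[
|\E P_{T_j}h(y_{n_j})-P_{t_n}h(y_0)|\le C\big(D_0e^{-\rho'T}+1\big)\le CD_0\eta_n^{1-\sigma},
\]
because $1<D_0\eta_n$. This completes the proof. \qed

\subsection{Proofs of Corollaries \ref{c1} and \ref{c2}}
Theorem \ref{t2} gives $\mathfrak p\ge1-\sigma^*$ and $\mathfrak q\le(1+\sigma^*)/2$. The other two inequalities are trivial if $\lambda=0$. If $\lambda>0$, the examples of Theorem \ref{t1} are admissible, since they have $A=B=b=A_0=0$. Taking $d=\lceil\eta^{-2}\rceil$ and $\eta\to0$ gives $\mathfrak p\le1-\sigma_*$. Taking $\eta\le d^{-1/2}$ and $d\to\infty$ gives $\mathfrak q\ge(1+\sigma_*)/2$. This proves Corollary \ref{c1}.

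If $\lambda<\rho_0$ then $\mathfrak p>1/2$, and if $\lambda>\rho$ then $\mathfrak p<1/2$. For small $\gamma$ we have $\rho=\gamma/2$ and $\rho_0=\gamma/3$, while $\lambda$ has a positive limit as $\gamma\to0$. This proves Corollary \ref{c2}. \qed

\appendix

\section{Supporting Lemmas}\label{sA}

The first lemma says that Assumption \ref{a1} is strong convexity up to dimension-free errors.

\begin{lemma}\label{lconv}
Let Assumption \ref{a1} hold, and let $0<a'<a$.

\textup{(i)} $f(x')-f(x)-\ip{\nabla f(x),x'-x}\ge\frac{a'}2|x-x'|^2-C$.

\textup{(ii)} $\big|\nabla f(x)-\nabla f(x')-\frac{L+a'}2(x-x')\big|\le\frac{L-a'}2|x-x'|+C$.

\textup{(iii)} Let $\beta^2=2\gamma$. Then $\pi$ satisfies the logarithmic Sobolev and Talagrand inequalities with dimension-free constants. Its position marginal $\pi_0$ satisfies $\frac{a'}2W_2^2(\cdot,\pi_0)\le\KL(\cdot|\pi_0)+C$.
\end{lemma}

\begin{proof}
(i) With $l=|x-x'|$, we have
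\[
\ip{x-x',\nabla f(x)-\nabla f(x')}\ge al^2-\min\{b,2Ll^2\}\ge al^2-\sqrt{2Lb}\,l .
\]
Integrating along the segment shows that the left side of (i) is at least $\frac a2l^2-\sqrt{2Lb}\,l$.

(ii) Let $g=f-\frac{a'}2|\cdot|^2$ and $\varphi=g-g(x)-\ip{\nabla g(x),\cdot-x}$. Then $\varphi\ge-C$ and $\nabla^2\varphi\preceq(L-a')I$. Evaluating $\varphi$ at $x'-\nabla\varphi(x')/(L-a')$ gives $\varphi(x')\ge|\nabla\varphi(x')|^2/(2(L-a'))-C$. Adding the same inequality with $x$ and $x'$ exchanged, we obtain
\[
|\nabla g(x)-\nabla g(x')|^2\le(L-a')\ip{x-x',\nabla g(x)-\nabla g(x')}+C .
\]
Completing the square gives (ii).

(iii) Take $a''\in(a',a)$. The function
\[
\tilde f=\sup_x\Big\{f(x)+\ip{\nabla f(x),\cdot-x}+\frac{a''}2|\cdot-x|^2\Big\}
\]
is $a''$-strongly convex, and $f\le\tilde f\le f+C$ by (i). The first assertion follows from the Bakry--\'Emery, Holley--Stroock, tensorization and Otto--Villani theorems \cite{BGL}. Talagrand's inequality for $\tilde\pi_0\propto e^{-\tilde f}$ gives $\frac{a''}2W_2^2(\cdot,\tilde\pi_0)\le\KL(\cdot|\pi_0)+C$. In particular $W_2(\pi_0,\tilde\pi_0)\le C$, and the triangle inequality proves the second assertion.
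\end{proof}

The next estimates come from the coupling and Bismut formula of \cite{Zha,GW}. We recall the argument to show that the constants are dimension-free.

\begin{lemma}\label{lbis}
Let $\phi$ be bounded and continuous, and let $0<t\le2$.

\textup{(i)} $|\nabla_mP_t\phi|\le Ct^{-1/2}(P_t\phi^2)^{1/2}$ and $|\nabla P_1\phi|\le C(P_1\phi^2)^{1/2}$.

\textup{(ii)} $\KL(\delta_{y'}P_1|\delta_yP_1)\le C|y-y'|^2$.

\textup{(iii)} If $\phi>0$, then $|\nabla P_1\phi|^2\le C(P_1\phi)\big(P_1(\phi\log\phi)-P_1\phi\log P_1\phi\big)$.
\end{lemma}

\begin{proof}
Given $e=(e_m,e_x)$, let $\mathsf c$ be the cubic polynomial with $(\dot{\mathsf c},\mathsf c)(0)=e$ and $(\dot{\mathsf c},\mathsf c)(t)=0$. The process $Y+(\dot{\mathsf c},\mathsf c)$ starts at $y+e$ and equals $Y$ at time $t$. It solves \eqref{sde} driven by $\bB+\int\mathsf k$, where
\[
\beta\mathsf k=\ddot{\mathsf c}+\gamma\dot{\mathsf c}+\nabla f(X+\mathsf c)-\nabla f(X),\qquad\int_0^t|\mathsf k|^2\le C\Big(\frac{|e_m|^2}t+\frac{|e_x|^2}{t^3}\Big).
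\]
Girsanov's theorem gives (ii). Differentiating the Girsanov density gives $\nabla_eP_t\phi(y)=\E[\phi(Y_t)\mathcal M]$, where $\mathcal M$ is an It\^o integral whose quadratic variation obeys the same deterministic bound. The Cauchy--Schwarz inequality gives (i).

For $t=|e|=1$ and $v>0$, we have $\E\exp(v\mathcal M)\le\exp(Cv^2)$. The entropy inequality yields
\[
v\nabla_eP_1\phi\le P_1(\phi\log\phi)-P_1\phi\log P_1\phi+Cv^2P_1\phi .
\]
Optimizing over $v$ and $e$ proves (iii).
\end{proof}

\begin{lemma}\label{len}
Suppose that $|\ddot x+\gamma\dot x+\kappa'x|\le\delta'|x|+C'$. For $v>0$, the quantity $\mathsf N=(|\dot x+\gamma x/2|^2+v^2|x|^2)^{1/2}$ satisfies, almost everywhere,
\[
\dot{\mathsf N}\le\Big(\frac{\delta'+|\kappa'-\gamma^2/4-v^2|}{2v}-\frac\gamma2\Big)\mathsf N+C' .
\]
\end{lemma}

\begin{proof}
Direct differentiation gives
\[
\mathsf N\dot{\mathsf N}=-\tfrac\gamma2\mathsf N^2+\big\langle\dot x+\tfrac\gamma2x,\ \ddot x+\gamma\dot x+(\tfrac{\gamma^2}4+v^2)x\big\rangle .
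\]
It remains to use $|\dot x+\gamma x/2|\,|x|\le\mathsf N^2/(2v)$.
\end{proof}

\section{Proofs of Auxiliary Lemmas}\label{sB}

\subsection{Proofs of the Moments Estimates}

\begin{proof}[Proof of Lemma \ref{lmom}]
We use a variant of the Lyapunov function of \cite{EGZ,GWXY},
\[
V=f(x)+\tfrac12|m|^2+\tfrac\gamma2\ip{x,m}+\tfrac{\gamma^2}4|x|^2 .
\]
It satisfies $c|y|^2\le V\le C(1+|y|^2)$ and $\|\nabla^2V\|\le C$. Moreover,
\[
\ip{\nabla V,\bb}=-\tfrac\gamma2\big(|m|^2+\ip{x,\nabla f(x)}\big)\le-cV+C .
\]
It\^o's formula gives $P_tV\le e^{-ct}V+Cd$, which proves the last two bounds. Taylor's formula in \eqref{rec} gives
\[
\E V(y_{k+1})\le(1-c\eta_{k+1}+C\eta_{k+1}^2)\,\E V(y_k)+Cd\,\eta_{k+1},
\]
which proves the first.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lstrong}]
Gr\"onwall's inequality gives $\|Y_t\|_q\le Ce^{Ct}\sqrt d$, so $\|Q_j\|_q\le Ce^{Ct_j}\eta^2\sqrt d$. Doob's inequality gives $\|\max_{j\le k}|\Gamma_j|\|_q\le C\eta\sqrt{d\,t_k}$. Now sum \eqref{err} and apply the discrete Gr\"onwall inequality.
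\end{proof}

\subsection{Proofs of Auxiliary Lemmas for the Lower Bound}

\begin{proof}[Proof of Lemma \ref{lpot}]
(i) Each of $f_1,f_2,f_3$ is smooth and vanishes near $0$. We can write $f_1=\eps d'\,k_1(x/\sqrt{d'})$ and $f_3=\eps'S^2k_3(z/S)$. The second and third derivatives of $k_1$ and $k_3$ are bounded in operator norm, uniformly in $d,\eps,\eps'$. For $k_1$, this uses that $\Psi$ and $\Psi_0'$ are supported away from $0$. So $\|\nabla^2f_1\|+\|\nabla^2f_3\|\le C(\eps+\eps')$, and their third derivatives are $O(d^{-1/2})$.

Next, $f_2=\frac12\ip{u,\mathbf H(s)u}\,\chi_\eps$, where $\chi_\eps=\chi(\eps\log(|s|/|u|))$. The matrix $\mathbf H$ is symmetric, with $\|\mathbf H\|\le\delta$ and $\|\nabla^j\mathbf H\|\le C|s|^{-j}$. On the support of $f_2$ we have $|s|\ge1$ and $|u|/|s|\le e^{-1/\eps}\le\eps$, and $\|\nabla^j\chi_\eps\|\le C\eps|u|^{-j}$ for $j\ge1$. By the product rule, $\nabla^2f_2$ is within $C\eps$ of the matrix whose only nonzero block is the $uu$-block $\chi_\eps\mathbf H$. These constants do not depend on $\eps$. Since $[\kappa-\delta,\kappa+\delta]=[a,L]$, the claim about the spectrum follows.

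The derivatives of $\chi_\eps$ vanish for $|u|<e^{-2/\eps}|s|$. Hence $\|\nabla^3f_2\|\le C/\max\{1,|s|\}$, now with $C$ depending on $\eps$.

(ii) Let $\hat w$ be a point of the sphere of radius $\sqrt{d'}\,r(t)$ nearest to $\bar w_t$, and let $\hat x=(S\zeta(t),\hat w)$. At $\hat x$ we have $u=0$ and $\Pi(p/S)=0$, so $\nabla f_2=\nabla f_3=0$. The cutoff in $f_1$ equals $1$ near $\hat x$, since $\eps|\zeta|<1$. The definitions of $\Psi_0$ and $\Psi$ then give, for all $t\ge0$,
\[
\nabla_wf_1(\hat x)=0,\qquad-\nabla_zf_1(\hat x)=S\big(\ddot\zeta+\gamma\dot\zeta+\operatorname{diag}(a,\kappa,\kappa)\zeta\big).
\]
Thus $\bar\bb_t$ is obtained from $\bb(\bar Y_t)$ by evaluating the Lipschitz map $\nabla(f-f_0)$ at $\hat x$ instead of $(S\zeta(t),\bar w_t)$. These two points are at distance $\cN_t$.

(iii) Both matrices are bounded, so we may assume that $\cN_t+e^{\rho t}|y-\bar Y_t|\le c\sqrt d$ with $c$ small. Then $|w|>\sqrt{d'}\,r(2\tau)$, so $f_1$ is constant near $x$. On the segment from $S\zeta(t)$ to $z$ we have $|s|\ge Se^{-\rho t}/2$, and hence $\|\nabla^3(f_2+f_3)\|\le Ce^{\rho t}/\sqrt d$.

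It remains to compute the Hessians at $S\zeta(t)$. That of $f_2$ has only a $uu$-block, namely $u\mapsto-\Xi e^{2i\Omega t}\bar u$. The differential of $\Pi$ at $e^{\mu t}$ is $K_t$, so the Hessian of $f_3$ has only the blocks $-\eps'K_t$ and $-\eps'K_t^\top$. Together with $f_0$, these give the system \eqref{lin}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{llin}]
(i) Without the terms containing $K_t$, the $s$-, $p$- and $w$-equations are stable. Lemma \ref{len} with $v=\varpi$ and $C'=0$ bounds the growth rate of the $u$-equation by $\delta/(2\varpi)-\gamma/2=\lambda$. Since $K_t$ is bounded and vanishes for $t\ge5\tau$, it only changes the constant.

(ii) By \eqref{xi}, $e^{\alpha t}$ solves $\ddot u+\gamma\dot u+\kappa u=\Xi e^{2i\Omega t}\bar u$. The map $u\mapsto\Xi e^{2i\Omega t}\bar u$ is symmetric, and $\ddot\by$ has no $u$-component. Writing $p(t)$ for the $p$-position of $\be(t)$, we obtain
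\[
\frac d{dt}\,\ell_t\be(t)=\eps'e^{\gamma t}\ip{K_tp(t),e^{\alpha t}}=\eps'\psi(t)\im\frac{p(t)}{\mu e^{\mu t}} .
\]
On $[t',5\tau]$ we have $|\be|\le C(1+|\be(t')|)$, uniformly in $\eps'$. The $p$-block of $-\frac12\ddot\by$ is $-\frac12\mu^2e^{\mu t}(\mu,1)$, and $(\mu,1)$ is an eigenvector of the free $p$-equation with eigenvalue $\mu$. Hence, for some $c_1,c_2\in\mathbb C$,
\[
p(t)=-\tfrac t2\mu^2e^{\mu t}+c_1\mu e^{\mu t}+c_2\mu e^{\bar\mu t}+O\big(\eps'(1+|\be(t')|)\big)
\]
on this interval. It follows that
\[
\im\frac{p(t)}{\mu e^{\mu t}}=-\frac{\varpi t}2+\im c_1+\im\big(c_2e^{-2i\varpi t}\big)+O\big(\eps'(1+|\be(t')|)\big).
\]
Multiply by $\eps'\psi$ and integrate. By \eqref{psi}, the terms with $c_1$ and $c_2$ vanish, and the first term gives $-\eps'\varpi/2$.
\end{proof}

\subsection{Proofs of Auxiliary Lemmas for the Upper Bound}

\begin{proof}[Proof of Lemma \ref{lgrow}]
Let $Y,Y'$ solve \eqref{sde} from $y,y'$ with the same Brownian motion. By Lemma \ref{lconv}(ii), Lemma \ref{len} applies to $X-X'$ with $\kappa'=(L+a')/2$ and $\delta'=(L-a')/2$.

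If $\gamma\le\sqrt L-\sqrt a$, take $v=\sqrt{\kappa'-\gamma^2/4}$ and $a'$ close to $a$. This gives
\begin{equation}\label{sy1}
|Y_t-Y_t'|\le Ce^{\lambda't}(1+|y-y'|).
\end{equation}
Otherwise, choose $a'$ with $\gamma>\sqrt L-\sqrt{a'}$. The same $v$ gives a negative rate if $\gamma^2\le L+a'$, and $v=\gamma/2$ gives the rate $-a'/\gamma$ if $\gamma^2>L+a'$. So in this case
\begin{equation}\label{sy2}
|Y_t-Y_t'|\le Ce^{-ct}|y-y'|+C .
\end{equation}

Say that $g$ has type $(A_1,A_2)$ if $|g(y)-g(y')|\le A_1+A_2|y-y'|$ for all $y,y'$. Then $g_1=\inf_{y'}\{g(y')+A_2|\cdot-y'|\}$ is $A_2$-Lipschitz, and $0\le g-g_1\le A_1$. Gr\"onwall's inequality gives $\Lip(P_tg_1)\le CA_2$ for $t\le1$. Applying Lemma \ref{lbis}(i) to $g-g_1$, we get
\begin{equation}\label{type}
\Lip(P_1g)\le C(A_1+A_2).
\end{equation}
Taking $g=P_{t-1}h$ and using \eqref{sy1} or \eqref{sy2} proves the first assertion.

Now suppose that \eqref{sy2} holds. By the Bretagnolle--Huber inequality, two laws differ on any event by at most $1-\frac12e^{-\KL}$. With $l=|y-y'|$, Lemma \ref{lbis}(ii) therefore gives
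\[
|P_1g(y)-P_1g(y')|\le CA_2l+A_1\big(1-\tfrac12e^{-Cl^2}\big).
\]
The right side is increasing and $C(A_1+A_2)$-Lipschitz in $l$. By \eqref{sy2}, the function $P_{t+1}g$ has type
\[
\big((1-c)A_1+CA_2,\ Ce^{-ct}(A_1+A_2)\big).
\]
For a large fixed $t$, this linear map of $(A_1,A_2)$ has spectral radius less than one. Iterating it and using \eqref{type} proves the second assertion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lrelax}]
Rescaling $y$ and $f$ leaves $a,L,\gamma$ unchanged, so we may assume that $\beta^2=2\gamma$. Choose $a'<a$ with $a'\ge\rho'(\gamma-\rho')$. Since $\rho'<\gamma/3$, we have $a'>2\rho'^2$.

Let $g_t\pi$ be the law at time $t$ of a solution of \eqref{sde}, and let $H(t)=\KL(g_t\pi|\pi)$. We first prove that
\begin{equation}\label{ent}
H(t)\le C\big(e^{-2\rho't}H(0)+1\big),\qquad H(t)\le Ce^{-ct}H(0).
\end{equation}
A density of finite entropy is an $L^1(\pi)$-limit of densities in $C_b^\infty$ that are bounded away from zero, with convergence of the entropies. By lower semicontinuity, we may assume that $g_0$ is of this kind.

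We have $g_t=\mathsf RP_t\mathsf Rg_0$, where $\mathsf R$ reverses the momentum. So, locally uniformly in $t$, the density $g_t$ is bounded away from zero and has bounded space derivatives of all orders.

\emph{Step 1: a second-order inequality.} Let $\mathsf q_t$ be the density of $X_t$. Let $v_t(x)$ and $\Theta_t(x)$ be the mean and covariance of $M_t$ given $X_t=x$. Both are bounded, with bounded derivatives in $x$. The first two moments of the Fokker--Planck equation read
\[
\partial_t\mathsf q+\operatorname{div}(\mathsf qv)=0,\qquad\partial_tv+(v\cdot\nabla)v=\mathsf a:=-\gamma v-\nabla f-\mathsf q^{-1}\operatorname{div}(\mathsf q\Theta),
\]
and $\mathsf a$ has at most linear growth. Write $H=H_x+H_m$, where $H_x=\KL(\mathsf q|\pi_0)$. Entropy dissipation and the Gaussian logarithmic Sobolev inequality give the first inequality below. The second holds because Gaussian laws maximize differential entropy for a given covariance:
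\begin{equation}\label{hm}
\dot H\le-2\gamma H_m,\qquad2H_m\ge\int\big(|v|^2+\tr\Theta-d-\log\det\Theta\big)\mathsf q .
\end{equation}

Let $\mathcal D(t)=\frac12W_2^2(\mathsf q_t,\pi_0)$, and let $\mathsf T$ be the Brenier map from $\mathsf q_t$ to $\pi_0$. Move $x$ along the flow of $v$, keeping its partner $\mathsf T(x)$ fixed. For $h$ of either sign, this coupling gives
\[
\mathcal D(t+h)\le\mathcal D(t)+h\int\ip{x-\mathsf T,v}\mathsf q+\frac{h^2}2\int\big(|v|^2+\ip{x-\mathsf T,\mathsf a}\big)\mathsf q+o(h^2).
\]
The terms after the linear one are $O(h^2)$ locally uniformly in $t$, so $\mathcal D$ is locally semiconcave. Thus the singular part of $\ddot{\mathcal D}$ is nonpositive, and for almost every $t$,
\begin{equation}\label{dd}
\dot{\mathcal D}=\int\ip{x-\mathsf T,v}\mathsf q,\qquad|\dot{\mathcal D}|\le2\sqrt{\mathcal DH_m},\qquad\ddot{\mathcal D}\le\int\big(|v|^2+\ip{x-\mathsf T,\mathsf a}\big)\mathsf q .
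\end{equation}

The distributional derivative of $\mathsf T$ is a positive semidefinite matrix measure. Let $\nabla\mathsf T$ be its absolutely continuous part. Integrate by parts against a cutoff, discard the singular part, and remove the cutoff. This gives
\begin{align*}
-\int\ip{x-\mathsf T,\operatorname{div}(\mathsf q\Theta)}&\le\int\tr\big(\Theta(I-\nabla\mathsf T)\big)\mathsf q\\
&\le\int\big(\tr\Theta-d-\log\det\Theta-\log\det\nabla\mathsf T\big)\mathsf q,
\end{align*}
where we used $\tr(\Theta\nabla\mathsf T)\ge d+\log\det(\Theta\nabla\mathsf T)$. The Monge--Amp\`ere equation $\mathsf q=\pi_0(\mathsf T)\det\nabla\mathsf T$ holds almost everywhere \cite[Chapter 4]{Vil}. With Lemma \ref{lconv}(i), it yields
\begin{align*}
-\log\det\nabla\mathsf T-\ip{x-\mathsf T,\nabla f}&=-\log\frac{\mathsf q}{\pi_0}-\big[f(\mathsf T)-f-\ip{\nabla f,\mathsf T-x}\big]\\
&\le-\log\frac{\mathsf q}{\pi_0}-\frac{a'}2|x-\mathsf T|^2+C .
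\end{align*}
Combining these estimates with \eqref{hm} and \eqref{dd}, we find
\[
\ddot{\mathcal D}+\gamma\dot{\mathcal D}\le2H_m-H_x-a'\mathcal D+C .
\]

\emph{Step 2: proof of \eqref{ent}.} Let $\mathcal E=H+2\rho'\dot{\mathcal D}+2\rho'^2\mathcal D$. In the sense of distributions,
\begin{align*}
\dot{\mathcal E}+2\rho'\mathcal E&\le-2(\gamma-3\rho')(H_m+\rho'\dot{\mathcal D})-2\rho'(a'-2\rho'^2)\mathcal D+C\\
&\le-2(\gamma-3\rho')\big(H_m+\rho'\dot{\mathcal D}+\rho'^2\mathcal D\big)+C\le C,
\end{align*}
where the last step uses \eqref{dd}. Lemma \ref{lconv}(iii) gives $a'\mathcal D\le H_x+C$, so $\mathcal E\le C(H+1)$. Since $a'>2\rho'^2$, for small $c>0$ we also have
\[
\mathcal E\ge cH+(1-c)H_x+\Big(2-\frac4{1-c}\Big)\rho'^2\mathcal D\ge cH-C .
\]
This proves the first bound in \eqref{ent}.

For the second, integrate Lemma \ref{lbis}(iii) with $\phi=\mathsf Rg_0$, after dividing by $P_1\phi$. With the logarithmic Sobolev inequality, this gives
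\[
H(1)\le C\int\frac{|\nabla g_1|^2}{g_1}\,d\pi\le C\big(H(0)-H(1)\big).
\]
Hence $H(1)\le(1-c)H(0)$, and we iterate.

\emph{Step 3: conclusion.} By Lemma \ref{lbis}(ii), convexity of $\KL$ and Lemma \ref{lmom},
\[
\KL(\delta_yP_1|\pi)\le C\int|y-y'|^2\,\pi(dy')\le CD(y)^2 .
\]
Put $t_y=1+\log D(y)/\rho'$. The first bound in \eqref{ent} gives $\KL(\delta_yP_t|\pi)\le C\mathsf x^2$ for $1\le t\le t_y$. The second gives $\KL(\delta_yP_t|\pi)\le Ce^{-c(t-t_y)}\le C\mathsf x^{c/\rho'}$ for $t\ge t_y$. Talagrand's inequality proves the lemma for $t\ge1$. For $t\le1$, it follows from Lemma \ref{lmom}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lblock}]
Let $[g]_\varsigma=1$. Let $Z$ start from $y_j$ at time $t_j$ and follow \eqref{sde} between grid times. At each $t_i$ with $j<i\le k$, let it jump by $(\eta_iG_i,0)$. Gr\"onwall's inequality and Lemma \ref{lmom} give $\|D(Z_t)\|_2\le CD_0$ on $[t_j,t_k]$.

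The jumps cancel in $y_i-Z_{t_i}$, so this difference satisfies \eqref{err} with $Z$ in place of $Y$. As in Lemma \ref{lstrong}, $\|y_k-Z_{t_k}\|_2\le C\eta_{j+1}D_0$. By the Cauchy--Schwarz inequality,
\[
|\E g(y_k)-\E g(Z_{t_k})|\le C\eta_{j+1}D_0^{1+\varsigma}.
\]

It remains to remove the jumps. For $t\le2$, the Jacobian of the flow is bounded, so $[P_tg]_\varsigma\le C$. Differentiating the backward Kolmogorov equation gives
\[
\nabla P_tg=P_t\nabla g+\int_0^tP_{t'}\big((\nabla\bb)^\top\nabla P_{t-t'}g\big)\,dt' .
\]
Take the inner product with a unit vector, and apply Lemma \ref{lbis}(i) to each term. This yields $\|\nabla_m^2P_tg\|\le Ct^{-1/2}D^\varsigma$, a weighted form of a bound in \cite{YZ} that uses no third derivative of $f$. Consequently, for every $v\in\R^d$,
\[
\big|P_tg(y+(v,0))-P_tg(y)-\ip{\nabla_mP_tg(y),v}\big|\le Ct^{-1/2}D(y)^\varsigma|v|^2 .
\]
For $|v|\le1$ this is Taylor's formula, and for $|v|>1$ it follows from $[P_tg]_\varsigma\le C$.

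By the Markov property between jumps,
\[
\E g(Z_{t_k})-\E P_{t_k-t_j}g(y_j)=\sum_{i=j+1}^k\E\big[P_{t_k-t_i}g(Z_{t_i})-P_{t_k-t_i}g(Z_{t_i-})\big].
\]
Each jump is conditionally centred. So the $i$-th term is at most $C\eta_i^2(t_k-t_i)^{-1/2}D_0^\varsigma$ in absolute value for $i<k$. The last term is at most $C\eta_kD_0^\varsigma$ by the gradient bound. Finally, $\eta_i\le2\eta_{i+1}$ by Assumption \ref{a3}, so
\[
\sum_{i=j+1}^{k-1}\eta_i^2(t_k-t_i)^{-1/2}\le2\eta_{j+1}\int_{t_j}^{t_k}(t_k-t)^{-1/2}\,dt\le C\eta_{j+1}.\qedhere
\]
\end{proof}

\end{document}
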